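# A Cube-Root Law for Cooperative Kernel Bandits with Estimated Network Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that face different contextual bandits can pool their data if they know how their problems are related. When they do not, Dubey and Pentland (2020) propose to estimate the relation from kernel mean embeddings of the agents' context distributions. We determine how much cooperation can achieve in their model. Let $\Gamma(s)$ be the critical dimension of the action kernel at sample size $s$. An isolated agent has minimax regret about $\sqrt{T\,\Gamma(T)}$. We prove, for every kernel, that no number of agents can bring the per-agent regret below order $\sqrt{T\,\Gamma(T^{1/3})}$, and that $T^{2/3}$ agents reach this level up to a factor $\sqrt{\log T}$. For linear and Gaussian action kernels, cooperation therefore improves the minimax regret by at most a constant factor. For Matérn kernels, it replaces the dimension by its cube root. We also give instances on which Coop-KernelUCB with the estimated kernel has regret $\Omega(T^{3/4})$, while agents that ignore each other have regret $O(T^{1/4})$.

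## 1 Introduction

In a cooperative contextual bandit, $V$ agents act for $T$ rounds and exchange observations over a graph $\mathcal G$. In round $t$, agent $v$ picks a context $x_{v,t}$ from a decision set $\mathcal D_{v,t}$ and receives
$$y_{v,t}=f_v(x_{v,t})+\varepsilon_{v,t}.$$
The group is judged by its expected *per-agent regret*,
$$\widehat{\mathcal R}(T)=\frac1V\,\mathbb E\sum_{v}\sum_{t=1}^T\Big(\max_{x\in\mathcal D_{v,t}}f_v(x)-f_v(x_{v,t})\Big).$$

Dubey and Pentland (2020) tie the agents together by writing $f_v=F(z_v,\cdot)$. Here $z_v$ is a *network context*, and $F$ has bounded norm for a product kernel $K_z\cdot K_x$. When the $z_v$ are known and their Gram matrix has bounded rank, the regret bound they state for Coop-KernelUCB on a complete graph decays roughly like $1/\sqrt V$ for linear and Gaussian $K_x$.

For unknown network contexts, their Section 3.3 takes $z_v$ to be the mean embedding of the distribution of agent $v$'s contexts. It sets
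$$K_z(z,z')=\exp\big(-\|z-z'\|/2\sigma_z^2\big),\tag{1}$$
and replaces $z_v$ by its empirical version. They show that the estimated kernel is consistent, and leave stronger control of the regret to future work.

The difficulty is that additional agents bring more information about $F$, but no further samples from agent $v$'s distribution. After $t$ rounds, $z_v$ is known to accuracy $t^{-1/2}$. The distance in (1) is not squared, so this can move $f_v$ by $t^{-1/4}$, which suggests a regret of $T^{3/4}$. Substituting the estimate does cost this much. The best possible regret is smaller, because an agent's rewards also reveal where its embedding lies.

**Contributions.** We prove a lower bound of order $\sqrt{T\,\Gamma(T^{1/3})}$ for every action kernel, every number of agents and every communication protocol (Theorem 1). A second lower bound covers small groups (Theorem 2). We then give an algorithm that matches the first bound up to $\sqrt{\log T}$ once $V\ge T^{2/3}$ (Theorem 3). For the three kernel families listed by Dubey and Pentland, these results give the minimax regret at every $V$:

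| Action kernel in dimension $d$ | Minimax per-agent regret |
|---|---|
| Linear | $\Theta(\sqrt{dT})$ |
| Gaussian | $\Theta\big(\sqrt T\,(\log T/\log\log T)^{d/2}\big)$ |
| Matérn-$\nu$ | $\widetilde\Theta\big(\sqrt T\,(T^{1/3}+T/V)^{d/(4\nu+4d)}\big)$ |
| Worst case over kernels and dimensions | $\widetilde\Theta\big(T^{7/12}+T^{3/4}V^{-1/4}\big)$ |

Finally, Theorem 4 shows that substituting empirical embeddings can be polynomially worse than not cooperating, however the algorithm is tuned.

## 2 Preliminaries

**Notation.** The set $\mathcal X$ is compact. The kernel $K_x$ is continuous with $K_x(x,x)\le1$, and has RKHS $\mathcal H$ and feature map $\phi$. The kernel (1) is defined on $\mathcal H$. We fix $\sigma_z=1$, so its feature map $\psi$ satisfies
$$\|\psi(z)\|=1,\qquad\|\psi(z)-\psi(z')\|^2\le\min\{2,\|z-z'\|\}.\tag{2}$$
We identify a function $F$ in the product RKHS with the operator $\psi(z)\mapsto F(z,\cdot)$. Its RKHS norm equals the Hilbert–Schmidt norm of this operator. The symbol $\widetilde\Theta$ hides powers of $\log T$, and $T\ge2$ throughout.

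**Problem Setup.** An *instance* consists of distributions $P_1,\dots,P_V$ on $\mathcal X$ and a function $F$ with $\|F\|\le1$. We set
$$z_v=\mathbb E_{x\sim P_v}\phi(x),\qquad f_v=F(z_v,\cdot).$$
Each $\mathcal D_{v,t}$ is a list of $A\ge2$ fresh independent draws from $P_v$. (The experiments of Dubey and Pentland use eight random contexts per round.) The noise variables are independent standard Gaussians. Positive constants $c,C$ depend only on $A$ unless stated otherwise.

We write $\mathcal R^*(V,T)$ for the infimum over *centralized* policies of the supremum of $\widehat{\mathcal R}(T)$ over instances. A centralized policy sees the entire past and all current lists, so lower bounds on $\mathcal R^*$ hold on every network.

For upper bounds we use the Local protocol. A message contains an agent's list, action and reward, and travels one hop per round for $\gamma\ge1$ hops. The graph $\mathcal G_\gamma$ joins agents at distance at most $\gamma$, and $\bar\chi(\mathcal G_\gamma)$ is its clique cover number.

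**Definition 1 (Critical Dimension).** For integers $k\ge0$ and reals $s\ge0$, let
$$\tau_k=\inf_{\dim U\le k}\ \sup_{x\in\mathcal X}\operatorname{dist}(\phi(x),U)^2,\qquad\Gamma(s)=\max\{k\ge0:k^2\le s\,\tau_k\},$$
where $U$ ranges over linear subspaces of $\mathcal H$.

The $\tau_k$ are the squared Kolmogorov widths of the feature set. They are nonincreasing and at most $1$. Hence $\Gamma$ is nondecreasing, $\Gamma(s)\le\sqrt s$, and
$$1+\Gamma(as)\le\lceil\sqrt a\,\rceil\,(1+\Gamma(s))\qquad(a\ge1).\tag{3}$$
Indeed, for $k=1+\Gamma(s)$ and $k'=\lceil\sqrt a\,\rceil k$ we have $as\tau_{k'}\le as\tau_k<k'^2$.

## 3 Limits of Cooperation with Estimated Network Contexts

### 3.1 Lower Bounds

**Theorem 1 (Any Number of Agents).** *For every kernel $K_x$ and all $V$ and $T$,*
$$\mathcal R^*(V,T)\ge c\sqrt{T\,\Gamma(T^{1/3})}.$$
*This holds even if $F$ is revealed to the agents.*

The proof hides $k$ independent signs in each agent's context distribution. The $2^k$ possible embeddings form a Euclidean cube of diameter about $\sqrt{\tau_k/T}$, which is small enough that $T$ rounds of contexts cannot reliably reveal any sign. A single function $F$ converts the $i$-th sign into a reward $\pm\sqrt{k/T}$ at the $i$-th of $k$ contexts. Its squared norm is of order
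$$\underbrace{\frac kT}_{\text{squared reward}}\cdot\underbrace{\frac k{\tau_k}}_{\text{separating }k\text{ contexts}}\cdot\underbrace{\frac{k}{\sqrt{\tau_k/T}}}_{\text{reading one sign from }z}=\Big(\frac{k^2}{T^{1/3}\tau_k}\Big)^{3/2}.$$
The norm constraint therefore permits $k=\Gamma(T^{1/3})$.

Small groups must also pay for learning $F$. Put $\ell=\lceil\log_2V\rceil$. Let $\rho_1=1$, and let $\rho_V=\sqrt{\tau_\ell}/\ell^2$ for $V\ge2$.

**Theorem 2 (Small Groups).** *For every kernel $K_x$ and all $V$ and $T$,*
$$\mathcal R^*(V,T)\ge c\sqrt{T\,\big(\Gamma(\rho_VT/V)-\ell\big)_+}.$$
*In particular, $\mathcal R^*(1,T)\ge c\sqrt{T\,\Gamma(T)}$.*

### 3.2 A Matching Algorithm

We partition the agents into $\bar\chi(\mathcal G_\gamma)$ cliques of $\mathcal G_\gamma$, as Coop-KernelUCB does. Each clique runs the following procedure, in which $V$ denotes the size of the clique. The horizon is known.

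**Correcting the Embeddings with Rewards.** Let $s=T^{1/3}+T/V$ and $k=1+\Gamma(s)$. Since $s\tau_k<k^2$, there is a subspace $U$ of dimension at most $k$ with
$$\sup_x\|\phi(x)^\perp\|\le\eta:=k/\sqrt s,\tag{4}$$
where $\perp$ denotes the component orthogonal to $U$. Suppose that each agent supplies an empirical embedding $\hat z_v$ of $n$ contexts and two batches of $n$ action–reward pairs.

A *label* $\lambda=(a_v,b_v,c_v)_v$ gives each agent three vectors. The vectors $a_v,c_v$ lie in a $1/n$-net of the unit ball of $U$, and $b_v$ lies in a $1/n$-net of the ball of radius $2$ in $\mathbb R^k$. We choose each net with at most $(5n)^k$ points. The class $\mathcal F_\lambda$ consists of the tuples $(g_v)_v$ given by
$$g_v(x)=\operatorname{clip}_{[-1,1]}\Big(\langle a_v,\phi(x)\rangle+\big\langle F'\psi(c_v+\hat z_v^\perp)+Wb_v+r_v,\ \phi(x)^\perp\big\rangle\Big).\tag{5}$$
The operators $F'$ and $W:\mathbb R^k\to\mathcal H$ are shared by all agents and have Hilbert–Schmidt norm at most $1$. The private remainders $r_v\in\mathcal H$ satisfy
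$$\|r_v\|\le\zeta:=3Ln^{-1/3},\qquad L=1+\log T.$$

For each label, we fit least squares over $\mathcal F_\lambda$ on the first batches. We then keep the fit with the smallest squared loss on the second batches.

The vector $c_v$ corrects the main coordinates of the embedding. The vector $b_v$ corrects the directions to which $F$ is most sensitive. What remains has squared norm about $n^{-2/3}$, so learning it from $n$ samples is like learning a unit-norm function from $n^{1/3}$ samples.

**Choosing Actions.** We use inverse gap weighting in epochs, following Simchi-Levi and Xu (2022). Set $\kappa=C_0kL$, with $C_0$ from Lemma 4, and start with $\hat f^1_v=0$. Epoch $m\ge1$ has four quarters, each of $n_m=2^m\gamma$ rounds.

1. In each round, agent $v$ finds a position $x^+$ in its list that maximizes $\hat f_v^m$. It plays each other position $x$ with probability
$$\frac1{A+\beta_m\big(\hat f^m_v(x^+)-\hat f^m_v(x)\big)},\qquad\beta_m=\sqrt{An_m/\kappa},$$
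and plays $x^+$ with the remaining probability.
2. The first entries of the lists in the first quarter give $\hat z_v$. The second and third quarters give the two batches.
3. These data reach the whole clique during the fourth quarter. Every member then computes the estimator above, which becomes $\hat f^{m+1}$.

**Theorem 3 (Regret under Delayed Communication).** *On every network of $V$ agents and every instance, this algorithm satisfies*
$$\widehat{\mathcal R}(T)\le C\gamma+C\sqrt{T\Big(1+\Gamma\big(T^{1/3}+\bar\chi(\mathcal G_\gamma)\,T/V\big)\Big)\log T}.$$

Taking a complete graph and applying (3) gives the main conclusion.

**Corollary 1 (Cube-Root Law).** *If $V\ge T^{2/3}$ and $\Gamma(T^{1/3})\ge1$, then*
$$c\sqrt{T\,\Gamma(T^{1/3})}\le\mathcal R^*(V,T)\le C\sqrt{T\,\Gamma(T^{1/3})\log T}.$$

**Remark 1.** The obstruction comes from estimating the embeddings. If the $z_v$ are given, the same method has regret $O(1+T^{3/4}V^{-1/4})$ on a complete graph for every kernel (Appendix B). This is bounded once $V\ge T^3$.

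***Examples.*** We consider the linear kernel on the unit ball of $\mathbb R^d$, with $d\ge2$ and $T\ge d^6$. We also consider the Gaussian kernel $e^{-\|x-x'\|^2/2}$ and the Matérn-$\nu$ kernel on $[0,1]^d$, with $d,\nu$ fixed and $T$ large.

**Corollary 2 (Standard Kernels).** *The rates in the table of Section 1 hold uniformly in $V\ge1$. For the linear and Gaussian kernels, agents that never communicate attain them.*

These two kernels are the ones used in the experiments of Dubey and Pentland. Cooperation can help on particular instances, as those experiments show. With estimated embeddings, however, no worst-case guarantee for these kernels improves on isolation by more than a constant factor.

### 3.3 The Cost of Substituting the Estimate

Let $\hat z_{v,t}$ be the empirical embedding of the contexts offered to $v$ before round $t$, with $\hat z_{v,1}=0$. We also allow the version that averages only the contexts $v$ played.

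A *plug-in policy* computes in each round one score function of $(z,x)$, in any way, from the pooled past. Agent $v$ plays a context in its list with the largest score at $z=\hat z_{v,t}$. Ties are broken by a common order or by private fair coins. On a complete graph, Coop-KernelUCB and Eager-KernelUCB with the estimated kernel are plug-in policies, for any common choice of regularization and exploration parameters.

**Theorem 4 (Cooperation Can Hurt).** *Let $\mathcal X=\{-1,1\}$, $K_x(x,x')=xx'$, $A=2$ and $V\ge500T^2$. For every plug-in policy there is an instance, with at most two distinct network contexts, on which*
$$\widehat{\mathcal R}(T)\ge T^{3/4}/40.$$
*On all these instances, one fixed policy that uses no communication has regret $O(T^{1/4})$.*

## 4 Extensions

***Other Network Kernels.*** The cube root reflects the cusp of (1) at zero. For $0<p<2$, consider $K_z(z,z')=\exp(-\|z-z'\|^p/2)$ and define
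$$\Gamma_p(T)=\max\{k\ge0:k^3\le T^{1-p/2}\tau_k^{1+p/2}\}.$$
Then $\Gamma_1(T)=\Gamma(T^{1/3})$.

**Theorem 5.** *For this network kernel and $V\ge T$, with constants depending on $A$ and $p$,*
$$c\sqrt{T\,\Gamma_p(T)}\le\mathcal R^*(V,T)\le C\sqrt{T(1+\Gamma_p(T))\log T}.$$

The worst case over action kernels is therefore $\widetilde\Theta(T^{(8-p)/12})$.

## 5 Discussion and Related Work

***Multi-Task Kernel Bandits.*** Deshmukh, Dogan and Scott (2017) use mean embeddings to estimate task similarity in bandits, with a squared distance in place of (1). Their regret theorem assumes that the similarities are known. Sessa et al. (2023) and Wu and Amini (2026) analyse task kernels of a prescribed form. We know of no published minimax regret bound that accounts for estimating the embeddings.

***Learning from Embedded Distributions.*** The product model comes from marginal transfer learning (Blanchard et al., 2021). Tolstikhin, Sriperumbudur and Muandet (2017) show that $n^{-1/2}$ is the minimax rate for estimating an embedding. Szabó et al. (2016) and Bachoc et al. (2023) give sample sizes at which empirical embeddings are as good as true ones. In these prediction problems the new distribution carries no labels. A bandit agent does observe its own rewards, and Theorems 3 and 4 show that using them to correct its embedding changes the rate. The term $Wb_v$ in (5) is related to low-rank multi-task learning, where risk bounds also contain a term that persists as tasks are added (Maurer and Pontil, 2013).

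***Lower Bounds for Kernel Bandits.*** Scarlett, Bogunovic and Cevher (2017) treat Gaussian and Matérn kernels, and Ma and Scarlett (2026) treat general continuous kernels. Both consider one learner with a fixed action set and fully observed inputs, so they do not capture the obstruction in Theorem 1.

***Borrowed Techniques.*** Lemma 1 is the maximal-volume argument behind Auerbach's lemma, and Lemma 3 is Assouad's method (see Tsybakov, 2009). Our use of the Sauer–Shelah lemma follows an idea of Bourgain and Szarek (1988). Lemma 5 is a version in expectation of the reduction of Simchi-Levi and Xu (2022), which builds on Abe and Long (1999) and Foster and Rakhlin (2020). The new ingredients are the cube of embeddings with its reward function, and the decomposition (5).

## 6 Conclusion

When network contexts are estimated as Dubey and Pentland propose, unlimited cooperation replaces $\Gamma(T)$ by $\Gamma(T^{1/3})$ in the minimax regret, and does no more. Several questions remain. Our estimator enumerates exponentially many labels, and we do not know whether its rate is attainable in polynomial time. For general kernels the bounds differ by $\sqrt{\log T}$, and for $1<V<T^{2/3}$ they also differ through $\rho_V$ and $\ell$. We have treated the list size $A$ as a constant and have not optimized the dependence on it.

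## A Proofs of the Lower Bounds

We begin with three lemmas. Write $H(\omega,\omega')$ for Hamming distance.

**Lemma 1 (Dual Functions).** *Let $S\subset\mathcal X$ be finite, let $j\ge1$, and suppose $\tau=\tau_{|S|+j-1}>0$. There are points $x_1,\dots,x_j$ and functions $u_1,\dots,u_j\in\mathcal H$, vanishing on $S$, such that $u_i(x_{i'})=\mathbf 1\{i=i'\}$ and $\|u_i\|^2\le1/\tau$.*

*Proof.* Project the features onto the orthogonal complement of $\operatorname{span}\phi(S)$. Choose $j$ points whose projected features span the largest volume. This volume is positive, since a greedy choice gains a factor of at least $\sqrt\tau$ at each step.

Let $U_i$ be the span of $\phi(S)$ and the $\phi(x_{i'})$ with $i'\ne i$. By maximality, $\phi(x_i)$ is a feature farthest from $U_i$. Its component $w_i$ orthogonal to $U_i$ therefore has $\|w_i\|^2\ge\tau$. Take $u_i=w_i/\|w_i\|^2$. ∎

**Lemma 2 (A Cube of Embeddings).** *Let $k\ge1$, $\tau=\tau_k>0$ and $0<\delta\le\sqrt\tau/(4k^{3/2})$. Take $x_0,\dots,x_k$ and $u_0,\dots,u_k$ from Lemma 1 with $S=\emptyset$. There are distributions $P_\omega$ on these points, indexed by $\omega\in\{\pm1\}^k$ and with embeddings $z_\omega$, such that:*

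1. *$P_\omega(x_0)\ge1/4$, and $P_\omega(x_i)\in[\frac1{4k},\frac3{4k}]$ for $i\ge1$;*
2. *$\|z_\omega-z_{\omega'}\|=2\delta\sqrt{H(\omega,\omega')}$;*
3. *$\mathrm{KL}(P_\omega\|P_{\omega'})\le32k\delta^2/\tau$ whenever $H(\omega,\omega')=1$.*

*Proof.* Let $\mathbf G$ be the Gram matrix of the vectors $\phi(x_i)-\phi(x_0)$ for $1\le i\le k$. The functions $u_1,\dots,u_k$ are biorthogonal to these vectors. Hence $\mathbf G$ is invertible and $(\mathbf G^{-1})_{ii}\le\|u_i\|^2\le1/\tau$. Define
$$P_\omega(x_i)=\frac1{2k}+\delta(\mathbf G^{-1/2}\omega)_i\qquad(i\ge1),$$
and put the remaining mass on $x_0$.

Each row of $\mathbf G^{-1/2}$ has norm at most $\tau^{-1/2}$. The perturbation is therefore at most $\delta\sqrt{k/\tau}\le1/(4k)$ in absolute value, which proves (1) of the lemma.

For the other two claims, put $q=\delta\mathbf G^{-1/2}(\omega-\omega')$. Then
$$\|z_\omega-z_{\omega'}\|^2=q^\top\mathbf Gq=4\delta^2H(\omega,\omega').$$
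If $H(\omega,\omega')=1$, then $\|q\|^2\le4\delta^2/\tau$. Bounding KL by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_\omega\|P_{\omega'})\le4k\|q\|^2+4\Big(\sum_iq_i\Big)^2\le8k\|q\|^2.\qquad∎$$

**Lemma 3 (From Signs to Regret).** *Fix distinct points $x_0,\dots,x_j$ and $\Delta>0$ with $AT\Delta^2\le j/4$. Suppose each agent has a family $(P_{v,\omega},f_{v,\omega})$, $\omega\in\{\pm1\}^j$, with finitely supported distributions. Suppose that every choice of one $\omega$ per agent is realized by an instance, and that:*

1. *$P_{v,\omega}(x_0)\ge1/8$, and $P_{v,\omega}(x_i)\in[\frac1{4j},\frac1j]$ for $i\ge1$;*
2. *$f_{v,\omega}(x_i)=\Delta\omega_i$ for $i\ge1$, and $f_{v,\omega}=0$ on the rest of the support;*
3. *$AT\cdot\mathrm{KL}(P_{v,\omega}\|P_{v,\omega'})\le1/2$ whenever $H(\omega,\omega')=1$.*

*Then $\mathcal R^*(V,T)\ge8^{-A}T\Delta/4$.*

*Proof.* Draw all signs $\omega_{v,i}$ independently and uniformly. Compare the laws of the full interaction before and after flipping one sign $\omega_{v,i}$.

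By the chain rule, the lists contribute at most $1/2$ to the KL divergence. The reward laws differ only when $v$ plays $x_i$. This happens at most $AT/j$ times in expectation, and each play contributes $2\Delta^2$. The total divergence is at most $1$. By Pinsker's inequality, every guess of $\omega_{v,i}$ from the interaction is wrong with probability at least $1/8$.

Fix $t$. Guess $+1$ if the policy would play $x_i$ on the list $\mathcal D_{v,t}=(x_i,x_0,\dots,x_0)$, and guess $-1$ otherwise. This guess depends only on the past, the other agents' current lists and the policy's randomness. Given these and the signs, that list occurs with probability at least $8^{1-A}/(4j)$. When it occurs, a wrong guess costs $\Delta$. Sum over $i$ and $t$, and average over $v$. ∎

### A.1 Proof of Theorem 1

Assume $k=\Gamma(T^{1/3})\ge1$, and put $\tau=\tau_k\ge k^2T^{-1/3}$. Apply Lemma 2 with
$$\delta=\tfrac18\sqrt{\tau/(AkT)}.$$
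This value is admissible because $k\le\sqrt T$. It gives $AT\cdot\mathrm{KL}\le1/2$ for neighbouring vertices.

On the cube, $K_z(z_\omega,z_{\omega'})=h(H(\omega,\omega'))$ with $h(s)=e^{-\delta\sqrt s}$. For uniform $\omega'$, symmetry gives
$$\mathbb E_{\omega'}\big[\omega'_iK_z(z_\omega,z_{\omega'})\big]=\mu\,\omega_i,\qquad\mu=\tfrac12\mathbb E[h(B)-h(B+1)],$$
where $B\sim\mathrm{Bin}(k-1,\frac12)$. Since $\delta\sqrt k\le1/4$, we have $-h'\ge\delta/(4\sqrt k)$ on $(0,k]$. Thus $\mu\ge\delta/(8\sqrt k)$.

Define $g_i=\mu^{-1}\mathbb E_\omega[\omega_i\psi(z_\omega)]$. The reproducing property gives
$$g_i(z_\omega)=\omega_i,\qquad\langle g_i,g_{i'}\rangle=\mu^{-1}\mathbf 1\{i=i'\}.$$
Set $F(z,x)=\Delta\sum_{i=1}^kg_i(z)u_i(x)$, with $\Delta^2=k/(64AT)$. By orthogonality of the $g_i$,
$$\|F\|^2\le\frac{\Delta^2k}{\mu\tau}\le\frac{k^3}{\sqrt{AT}\,\tau^{3/2}}\le1.\tag{6}$$
Give every agent the family $(P_\omega,F(z_\omega,\cdot))$. Lemma 3 applies with $j=k$ and yields $c\sqrt{kT}$. All these instances share the same $F$. ∎

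### A.2 Proof of Theorem 2

Assume $k=\Gamma(\rho_VT/V)-\ell\ge1$. Then $\tau=\tau_{k+\ell}\ge k^2V/(\rho_VT)$.

*Separating the agents.* For $V\ge2$, apply Lemma 2 in dimension $\ell$ with $\delta=\sqrt{\tau_\ell}/(4\ell^{3/2})$. Give the agents distinct vertices $\xi_v$, and write $P'_v$ for the corresponding distributions. For $V=1$, let $P'_1$ be a point mass at any $x_0$. In both cases the common support $S$ has $\ell+1$ points, and $P'_v(x_0)\ge1/4$.

*The reward functions.* Apply Lemma 1 to $S$ to get $k$ new points $x'_i$ and functions $u'_i$. For uniform signs,
$$\mathbb E\Big\|\sum_i\omega_iu'_i\Big\|^2\le k/\tau.$$
So more than $2^{k-1}$ sign vectors give squared norm at most $2k/\tau$. By the Sauer–Shelah lemma, these vectors realize every pattern on some set $I$ of $j=\lceil k/2\rceil$ coordinates. Hence each $\omega\in\{\pm1\}^I$ has a function $f_\omega$ with
$$f_\omega=0\text{ on }S,\qquad f_\omega(x'_i)=\Delta\omega_i\ \ (i\in I),\qquad\|f_\omega\|^2\le2k\Delta^2/\tau.$$
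We take $\Delta^2=k/(128AT)$ and $P_v=\frac12P'_v+\frac12\mathrm{Unif}\{x'_i:i\in I\}$.

*The Gram matrix.* We claim that $\mathbf K=(K_z(z_v,z_w))_{v,w}$ satisfies $\mathbf K\succeq(\rho_V/64)\mathbf I$. This is clear for $V=1$. For $V\ge2$, let $Z$ be standard normal and put $\theta=\delta^2/(8Z^2)$. The Laplace transform of the Lévy distribution gives
$$\mathbf K_{vw}=e^{-\frac\delta2\sqrt{H(\xi_v,\xi_w)}}=\mathbb E\,e^{-\theta H(\xi_v,\xi_w)}.$$
On the full cube, the matrix $(e^{-\theta H})$ is a tensor power of a $2\times2$ matrix. Its least eigenvalue is $(1-e^{-\theta})^\ell$, which is at least $1/2$ when $\theta\ge\ell$. Moreover,
$$\mathbb P(\theta\ge\ell)=\mathbb P\big(|Z|\le\delta/\sqrt{8\ell}\big)\ge\delta/(8\sqrt\ell).$$
The least eigenvalue of $\mathbf K$ is therefore at least $\delta/(16\sqrt\ell)=\rho_V/64$.

*Conclusion.* For any choice of $(\omega_v)_v$, let $F=\sum_{v,w}(\mathbf K^{-1})_{vw}\,\psi(z_v)\otimes f_{\omega_w}$. Then $F(z_v,\cdot)=f_{\omega_v}$ and
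$$\|F\|^2\le\frac{64}{\rho_V}\sum_v\|f_{\omega_v}\|^2\le\frac{Vk^2}{A\rho_VT\tau}\le1.$$
The distributions do not depend on the signs, so Lemma 3 gives $c\sqrt{kT}$. ∎

## B Proof of Theorem 3

We first bound the regression error within one clique of $V$ agents. Suppose that agent $v$'s batches have inputs drawn independently from a distribution $Q_v$, and that they are independent of the embeddings. Write
$$\mathcal E(g)=\frac1V\sum_v\|g_v-f_v\|^2_{L^2(Q_v)}.$$

**Lemma 4 (Regression Error).** *For $n\le T$ and arbitrary $Q_v$, the estimator of Section 3.2 satisfies $\mathbb E\,\mathcal E(\hat f)\le C_0kL/n$, where $C_0$ is absolute.*

*Proof.* By (4),
$$\eta\le kn^{-1/6}\qquad\text{and}\qquad\eta\le k\sqrt{V/n}.\tag{7}$$

*Step 1: one class nearly contains the truth.* The norm $\|(\hat z_v-z_v)^\perp\|$ has mean at most $\eta/\sqrt n$. Changing one sample changes it by at most $2\eta/n$. By McDiarmid's inequality, with probability at least $1-1/T$,
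$$\|(\hat z_v-z_v)^\perp\|\le(1+\sqrt{2\log T})\,\eta/\sqrt n\le2Lkn^{-2/3}.$$
Call $v$ *good* when the first inequality holds.

Choose $a_v$ and $c_v$ within $1/n$ of the projections of $f_v$ and $z_v$ onto $U$. Put $\tilde z_v=c_v+\hat z_v^\perp$ and $e_v=\psi(z_v)-\psi(\tilde z_v)$. By (2), we always have $\|e_v\|\le2$. For good agents,
$$\|e_v\|^2\le1/n+2Lkn^{-2/3}\le3Lkn^{-2/3}.$$

Let $J$ map $\mathbb R^k$ isometrically onto a space spanned by $k$ leading right singular vectors of $F$. Since $\|F\|_{\rm HS}\le1$, we have $\|F(I-JJ^*)\|_{\rm op}\le k^{-1/2}$. Choose $b_v$ within $1/n$ of $J^*e_v$. This defines a label $\lambda^*$ that does not depend on the batches.

In (5), take $F'=F$ and $W=FJ$. For good agents take
$$r_v=F(I-JJ^*)e_v+W(J^*e_v-b_v),$$
and for the others take $r_v=0$. For a good agent,
$$\|r_v\|\le\sqrt{3L}\,n^{-1/3}+1/n\le\zeta,\qquad F\psi(\tilde z_v)+Wb_v+r_v=f_v.$$
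The resulting $g_v$ is uniformly within $1/n$ of $f_v$ for good agents, and within $2$ for all agents. Hence
$$\mathbb E\inf_{g\in\mathcal F_{\lambda^*}}\mathcal E(g)\le n^{-2}+4/T\le5/n.\tag{8}$$

*Step 2: least squares within that class.* Condition on the embeddings. At an observation of agent $v$, the excess squared loss of $g$ is
$$X(g)=w^2-2\varepsilon w,\qquad w=g_v(x)-f_v(x)\in[-2,2].$$
As a function of the value before clipping, it is $(4+2|\varepsilon|)$-Lipschitz. Also $\mathbb E(4+2|\varepsilon|)^2\le36$.

We apply symmetrization and the contraction inequality with one Lipschitz constant per observation (Meir and Zhang, 2003). The expected error of the fit $\hat g_{\lambda^*}$ then exceeds $\inf_{\mathcal F_{\lambda^*}}\mathcal E$ by at most
$$\frac2{Vn}\,\mathbb E\sup_{F',W,r}\sum_{v,i}\sigma_{vi}(4+2|\varepsilon_{vi}|)\big\langle F'\psi(\tilde z_v)+Wb_v+r_v,\ \phi(x_{vi})^\perp\big\rangle,$$
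where the $\sigma_{vi}$ are independent uniform signs. The supremum splits into suprema over Hilbert balls. Each equals a radius times the norm of a sum of independent centred vectors. Bounding these norms by their second moments, and using (7), gives
$$12\Big(\frac{3\eta}{\sqrt{Vn}}+\frac{\zeta\eta}{\sqrt n}\Big)\le\frac{72kL}{n}.\tag{9}$$

*Step 3: selecting the label.* Condition also on the first batches. For $|w|\le2$,
$$\mathbb E_\varepsilon e^{-X(g)/8}=e^{-3w^2/32}\le1-w^2/16.$$
Each candidate $g$ therefore satisfies
$$\mathbb E\exp\Big(\frac{Vn}{16}\mathcal E(g)-\frac18\sum X(g)\Big)\le1,$$
where the sum runs over the second batches. There are at most $(5n)^{3kV}$ candidates. By Jensen's inequality, the largest of these exponents has mean at most $3kV\log(5n)$. The selected candidate has $\sum X(\hat f)\le\sum X(\hat g_{\lambda^*})$, so
$$\mathbb E\,\mathcal E(\hat f)\le2\,\mathcal E(\hat g_{\lambda^*})+48k\log(5n)/n.$$
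Remove the conditioning and apply (8) and (9). ∎

The next lemma converts regression error into regret.

**Lemma 5 (From Regression to Regret).** *Let $\kappa>0$. Run the epoch scheme with any $[-1,1]$-valued estimator that satisfies $\mathbb E\,\mathcal E\le\kappa/n$ for all $n\le T$ and all $Q_v$. Then the per-agent regret of the clique is at most $C(\gamma+\sqrt{\kappa T})$.*

*Proof.* A *rule* $\pi$ maps an agent and a list to a distribution on positions. We define three averages over a uniform agent, its list and the chosen position:

- $\mathrm{Reg}(\pi)$ is the one-round regret;
- $\mathrm{Reg}_m(\pi)$ is the same quantity with $\hat f^m$ in place of $f$;
- $\mathrm{Err}_m(\pi)$ is the mean of $|\hat f^m_v-f_v|$ at the chosen context.

Put $M_m=\sup_\pi[\mathrm{Err}_m(\pi)-\frac12\mathrm{Reg}(\pi)]$, so that $M_1\le1$. If $\hat\pi$ is greedy for $\hat f^m$, then
$$\mathrm{Reg}_m(\pi)\le\mathrm{Reg}(\pi)-\mathrm{Reg}(\hat\pi)+\mathrm{Err}_m(\pi)+\mathrm{Err}_m(\hat\pi)\le\tfrac32\mathrm{Reg}(\pi)+2M_m.\tag{10}$$

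Let $\pi_m$ be the rule played in epoch $m$, and put $\epsilon_m=A/\beta_m=\sqrt{A\kappa/n_m}$. Let $\mathcal E_m$ be the squared error of $\hat f^{m+1}$ under $\pi_m$. Conditionally on earlier epochs the regression guarantee applies, so $\beta_m\mathbb E\,\mathcal E_m\le\epsilon_m$.

Under $\pi_m$, the reciprocal probability of any position is at most $A$ plus $\beta_m$ times its estimated gap. Cauchy–Schwarz gives
$$\mathrm{Err}_{m+1}(\pi)\le\sqrt{(A+\beta_m\mathrm{Reg}_m(\pi))\,\mathcal E_m}\le\tfrac18\big(\epsilon_m+\mathrm{Reg}_m(\pi)\big)+2\beta_m\mathcal E_m.$$
Together with (10), this yields $\mathbb EM_{m+1}\le\frac14\mathbb EM_m+3\epsilon_m$. By induction,
$$\mathbb EM_m\le4^{1-m}+7\epsilon_m.$$

The sampling probabilities also give $\mathrm{Reg}_m(\pi_m)\le\epsilon_m$. Comparing with an optimal rule $\pi^*$,
$$\mathrm{Reg}(\pi_m)\le\epsilon_m+\mathrm{Err}_m(\pi^*)+\mathrm{Err}_m(\pi_m)\le\epsilon_m+2M_m+\tfrac12\mathrm{Reg}(\pi_m).$$
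Hence $\mathbb E\,\mathrm{Reg}(\pi_m)\le30\epsilon_m+4^{2-m}$. The first epoch costs $O(\gamma)$, and every later epoch that begins by round $T$ has $n_m\le T$. Multiplying by the epoch lengths $4n_m$ and summing proves the lemma. ∎

*Proof of Theorem 3.* Let $V$ again denote the total number of agents. Write $\bar\chi=\bar\chi(\mathcal G_\gamma)$ and $s=T^{1/3}+\bar\chi T/V$. By Lemmas 4 and 5, a clique $\mathcal C$ has per-agent regret at most $C(\gamma+\sqrt{k_{\mathcal C}TL})$. By (3),
$$k_{\mathcal C}=1+\Gamma\big(T^{1/3}+T/|\mathcal C|\big)\le2\Big(1+\frac V{\bar\chi|\mathcal C|}\Big)(1+\Gamma(s)).$$
The average of the right side with weights $|\mathcal C|/V$ is $4(1+\Gamma(s))$. Jensen's inequality completes the proof. ∎

*Proof of Remark 1.* When the $z_v$ are known, fit least squares over the clipped functions $F'(z_v,\cdot)$ with $\|F'\|\le1$. This class contains the truth, and the argument of Step 2 bounds the error by $12/\sqrt{Vn}$. Apply Lemma 5 with $\kappa=12\sqrt{T/V}$ and $\gamma=1$. ∎

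## C Proof of Corollary 2

We use the following consequence of the Eckart–Young theorem. If $N$ points have a Gram matrix with least eigenvalue $\mu$, then $\tau_k\ge\mu/2$ for all $k\le N/2$.

*Linear kernel.* Here $\tau_k=1$ for $k<d$ and $\tau_d=0$. Thus $\Gamma(s)=\min\{d-1,\lfloor\sqrt s\rfloor\}$, and Theorem 1 gives the lower bound.

*Gaussian kernel.* The functions $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$. Those with $|\alpha|<q$ span a space of dimension at most $q^d$. Every feature is within squared distance $d^q/q!$ of this space.

Conversely, consider the grid $\{1/q,\dots,1\}^d$. The coefficients of each of its tensor Lagrange polynomials have absolute sum at most $(2q)^{qd}$. Multiplying by $e^{-\|x\|^2/2}$ and rescaling gives dual functions of norm $e^{O(q\log q)}$. The inverse Gram matrix therefore has trace $e^{O(q\log q)}$, and so
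$$\tau_{\lfloor q^d/2\rfloor}\ge e^{-O(q\log q)}.$$
It follows that $\Gamma(T^{1/3})=\Omega((\log T/\log\log T)^d)$, and Theorem 1 gives the lower bound.

*Upper bounds without communication.* We use the estimator of Forster and Warmuth (2002), as analysed by Mourtada, Vaškevičius and Zhivotovskiy (2021). Suppose that $\mathbb E[y^2\mid x]\le2$, with an arbitrary input distribution. From $n$ independent samples, its expected squared risk exceeds the best in a given $k$-dimensional linear space by at most $Ck/n$.

Choose a space within squared distance $1/T$ of every feature. We may take $k=d$ for the linear kernel and $k=O((\log T/\log\log T)^d)$ for the Gaussian kernel. After clipping, the estimator has error at most $1/T+Ck/n$. Lemma 5, applied to each agent alone, gives regret $O(\sqrt{kT})$.

*Matérn kernel.* Consider a grid of spacing $h$. Every feature is within squared distance $O(h^{2\nu})$ of the span of the grid's features, and the grid's Gram matrix has least eigenvalue $\Omega(h^{2\nu})$ (Wu and Schaback, 1993; Wendland, 2005, Chapters 11–12). Thus $\tau_k\asymp k^{-2\nu/d}$, and $\Gamma(s)\asymp s^{d/(2\nu+2d)}$ for large $s$.

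Theorem 3 gives the upper bound. For $V\ge T^{2/3}$, the lower bound is Theorem 1. For smaller $V$ it is Theorem 2, since $\ell$ and $1/\rho_V$ are at most polylogarithmic in $T$ while $T/V\ge T^{1/3}$.

*Worst case.* The upper bound follows from $\Gamma(s)\le\sqrt s$. For the lower bound, apply Theorems 1 and 2 in the same way to the linear kernel in dimension $d>T$. ∎

## D Proof of Theorem 4

*The instances.* Put $\epsilon=1/(4\sqrt T)$. Give each agent an independent uniform type $\omega\in\{\pm1\}$, and let its contexts have mean $\omega\epsilon$. This mean is its embedding. Let $g$ be the unit vector in the direction $\psi(\epsilon)-\psi(-\epsilon)$, and set $F(z,x)=g(z)x$. Then $\|F\|=1$. An agent of type $\omega$ has mean reward $\omega\Delta x$, where
$$\Delta=\sqrt{(1-e^{-\epsilon})/2}\ge\sqrt\epsilon/2=T^{-1/4}/4.$$

*Fixed tables.* A *table* assigns an instruction to each round and each possible value of $\hat z_{v,t}$. The instruction is "prefer $+1$", "prefer $-1$" or "toss a coin". There are at most $2T$ possible values in each round, so there are at most $3^{2T^2}$ tables.

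Draw all types, lists and coins in advance. Under a fixed table, the agents' regrets are independent and identically distributed in $[0,2\Delta T]$.

An agent's preference in a given round depends only on its coins and on at most $2T$ earlier contexts. The KL divergence between the two types for these contexts is at most
$$2T\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le6T\epsilon^2=\frac38.$$
By Pinsker's inequality, the preference is wrong with probability at least $1/4$. Independently, both actions are offered with probability $(1-\epsilon^2)/2\ge15/32$. A wrong choice costs $2\Delta$, so every table has mean regret at least $\Delta T/5$.

*Adaptive scores.* Every run of a plug-in policy follows some table. Its average regret is therefore at least the minimum over all tables. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\,\widehat{\mathcal R}(T)\ge\frac{\Delta T}5-\Delta T\sqrt{\frac{4T^2\log3}{V}}\ge\frac{\Delta T}{10}\ge\frac{T^{3/4}}{40}.$$
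Some assignment of types has at least this regret.

*Isolation.* Let each agent prefer the sign of $\sum_{s<t}x_{v,s}y_{v,s}$. The summands are independent $N(\omega\Delta,1)$ variables. Its regret is therefore at most
$$2\Delta\sum_{t\ge0}e^{-t\Delta^2/2}\le2\Delta+4/\Delta=O(T^{1/4}).\qquad∎$$

## E Proof of Theorem 5

*Lower bound.* Follow Appendix A.1 with $k=\Gamma_p(T)\le T^{1/3}$ and the same formula for $\delta$. Now $h(s)=\exp(-(2\delta)^ps^{p/2}/2)$. Bounding $-h'$ on $(0,k]$ gives
$$\mu\ge c(\delta\sqrt k)^p/k\ge c'(\tau/T)^{p/2}/k.$$
The first inequality of (6) then yields
$$\|F\|^2\le C\Delta^2k^2T^{p/2}\tau^{-1-p/2}\le C\Delta^2T/k.$$
Take $\Delta^2$ to be a small constant times $k/T$ and apply Lemma 3.

*Upper bound.* Take $k=1+\Gamma_p(T)$. Choose $U$ of dimension at most $k$ so that $\eta=\sup_x\|\phi(x)^\perp\|\le1$ satisfies $\eta^{2+p}T^{1-p/2}\le k^3$. Refine the net for $c_v$ to mesh $n^{-2/p}$. The logarithm of the number of labels remains $O(kVL)$.

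In place of (2) we have $\|\psi(z)-\psi(z')\|^2\le\min\{2,\|z-z'\|^p\}$. Step 1 of Lemma 4 therefore holds with
$$\zeta=CL(\eta/\sqrt n)^{p/2}k^{-1/2}+C/n.$$
For $n\le T$, the choice of $U$ gives $(\eta/\sqrt n)^{1+p/2}\le k^{3/2}/n$, so $\zeta\eta/\sqrt n\le CkL/n$. Since $V\ge T$, we also have $\eta/\sqrt{Vn}\le1/n$. The left side of (9) is thus $O(kL/n)$. Step 3 and Lemma 5 complete the proof. ∎

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- F. Bachoc, L. Béthune, A. González-Sanz and J.-M. Loubes. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335, 2023.
- G. Blanchard, A. Deshmukh, Ü. Dogan, G. Lee and C. Scott. Domain generalization by marginal transfer learning. *JMLR*, 2021.
- J. Bourgain and S. Szarek. The Banach–Mazur distance to the cube and the Dvoretzky–Rogers factorization. *Israel J. Math.*, 1988.
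- A. Deshmukh, Ü. Dogan and C. Scott. Multi-task learning for contextual bandits. *NeurIPS*, 2017.
- A. Dubey and A. Pentland. Kernel methods for cooperative multi-agent contextual bandits. *ICML*, 2020. arXiv:2008.06220.
- J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.
- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- A. Maurer and M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. *COLT*, 2013.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. *Math. Stat. Learn.*, 2021.
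- J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- P. G. Sessa, P. Laforgue, N. Cesa-Bianchi and A. Krause. Multitask learning with no regret: from improved confidence bounds to active learning. arXiv:2308.01744, 2023.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*, 2022.
- Z. Szabó, B. Sriperumbudur, B. Póczos and A. Gretton. Learning theory for distribution regression. *JMLR*, 2016.
- I. Tolstikhin, B. Sriperumbudur and K. Muandet. Minimax estimation of kernel mean embeddings. *JMLR*, 2017.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
- S. Wu and A. Amini. Laplacian kernelized bandit. arXiv:2601.00461, 2026.
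- Z. Wu and R. Schaback. Local error estimates for radial basis function interpolation of scattered data. *IMA J. Numer. Anal.*, 1993.
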